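# The price of a cheap distance in weighted sum sandwich algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sum sandwich algorithm repeatedly selects the facet of its inner approximation that lies furthest from its outer approximation. Koenen, Balvert and Fleuren proposed two cheap overestimates of this distance. SUB uses only the inequalities found at the vertices of the facet, and CUR uses all known inequalities but never recalculates. We ask how many weighted sum problems these savings can cost, for a fixed number $p\ge3$ of normalized objectives, tolerance $\varepsilon$ and exact arithmetic. With exact distances, $O(\varepsilon^{-(p-1)/2})$ problems suffice. CUR always terminates, but for solvers that return extreme points its worst case is $2^{\varepsilon^{-\Theta(1)}}$ if $p=3$ and $2^{2^{\varepsilon^{-\Theta(1)}}}$ if $p\ge4$. The lower bounds hold for linear programs that depend on $\varepsilon$. SUB need not terminate on convex problems, and in an example with three objectives it does not even converge to the Pareto front. Rechecking the selected facet before it is used repairs CUR.

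**Keywords:** convex multi-objective optimization, sandwich algorithm, weighted sum scalarization, worst-case complexity

## 1 Introduction

In convex multi-objective optimization, convex functions $f_1,\dots,f_p$ are minimized simultaneously over a convex set. A sandwich algorithm encloses the Pareto front between an inner polytope, the IPS, and an outer polytope, the OPS. With weighted sum scalarization (WSS), each iteration uses a facet normal of the IPS as a weight. The optimal point enlarges the IPS, and its supporting halfspace cuts the OPS.

Solanki et al. [2] select the facet whose halfspace is furthest from the OPS. This approach, called SOL, solves a linear program (LP) for every facet in every iteration. Craft et al. [3] estimate the distance from the halfspaces at the vertices of the facet.

Koenen et al. [1] run the algorithm on a modified criterion space (MCS) and introduce the approaches SUB and CUR. In their experiments, both save much time at the cost of moderately more weighted sum problems. They also bound the number of iterations for a multi-objective linear program (MOLP) in terms of its number of vertices. They give no bound in terms of $\varepsilon$.

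The convergence rates that we know of concern distances that are kept up to date. Rote [4] proves the optimal rate in the plane. Lammel and Küfer [5] obtain rates in higher dimensions, which are optimal under regularity assumptions. Related results hold for Kamenev's adaptive schemes [6] and for norm-minimizing scalarizations [7]. Lammel et al. [8] identify distance calculations that can be skipped without changing the result. Raimundo and Von Zuben [9] show that the locality properties of the bi-objective method fail for $p\ge3$. We know of no worst-case analysis of SUB or CUR in terms of $\varepsilon$.

Our main contribution is this analysis, summarized in Table 1. One might expect an overestimate to cost at most a polynomial factor. However, a visit to a facet with an outdated distance can create several facets whose distances become outdated in turn. We show that their number can be doubled repeatedly if $p=3$, and squared repeatedly if $p\ge4$. As a second contribution, we show that a variant LAZY, modelled on Minoux's lazy greedy method [10], avoids this growth.

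*Table 1: Worst-case number of weighted sum problems for fixed $p$ and small $\varepsilon$, under the assumptions of Sections 2 and 3.*

| Approach | Lower bound | Upper bound |
|---|---|---|
| SOL, LAZY | $\Omega(\varepsilon^{-(p-1)/2})$ (classical, for a ball) | $O(\varepsilon^{-(p-1)/2})$ |
| CUR, $p=3$ | $2^{\Omega(\varepsilon^{-1/3})}$ | $2^{O(\varepsilon^{-1})}$ |
| CUR, $p\ge4$ | $2^{2^{\Omega(\varepsilon^{-1/3})}}$ | $2^{2^{O(\varepsilon^{-(p-1)/2})}}$ |
| SUB, $p\ge3$ | infinite | none |

## 2 Notation

Let $\mathcal Y$ be the criterion space. The MCS is $(\mathcal Y+\mathbb R^p_+)\cap\{y\le y^{\rm UB}\}$, which we assume to be closed. We normalize the ideal point to $0$ and $y^{\rm UB}$ to $\mathbf 1$. The anchor points, which minimize the individual objectives, are assumed to lie in the MCS and to span a full-dimensional simplex with $y^{\rm UB}$.

We reflect the MCS by $y\mapsto\mathbf 1-y$ and call the result $K$, so weighted sums are *maximized*. The set $K\subseteq[0,1]^p$ is compact and convex, and contains the unit vectors $e^i$. It is also down-closed: $0\le y'\le y\in K$ implies $y'\in K$. Conversely, any such set arises from minimizing $\mathbf 1-y$ over $K$, which is an MOLP if $K$ is a polytope.

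We write $h_X(w)=\max_{y\in X}w\cdot y$ and use the Euclidean norm. Implied constants may depend on $p$, and $0<\varepsilon<1$.

## 3 WSS sandwich algorithm

### 3.1 General steps

Let $P_t$ and $O_t$ be the IPS and OPS after iteration $t$. We identify a facet with its halfspace. A facet of $P_t$ with outer normal $w$ has *distance*
$$\delta_t(w)=\frac{h_{O_t}(w)-h_{P_t}(w)}{\|w\|}.$$
The algorithm stores an estimate of this distance, which we call the *label*.

0. Let $P_0$ be the convex hull of $0$ and the anchor points, and let $O_0=[0,1]^p$.
1. Select an unvisited facet with the largest label. Stop if no such facet has a label above $\varepsilon$.
2. *Visit* the facet: find $y\in K$ that maximizes $w\cdot y$.
3. Add $y$ to the IPS and the inequality $w\cdot z\le w\cdot y$ to the OPS. Update the labels and return to step 1.

All calculations are exact, and ties are broken arbitrarily. For the lower bound on CUR, we assume that step 2 returns an extreme point of $K$. Our examples use only positive weights, so the slack variables of the MCS formulation in [1] vanish.

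### 3.2 Distance approaches

- **SOL.** The label is the current distance.
- **CUR.** The label is the distance at the moment the facet was created.
- **SUB.** The OPS in the distance formula is replaced by $[0,1]^p$, intersected with the halfspaces with which the vertices of the facet were found.
- **LAZY.** Labels start as in CUR, but the distance of the selected facet is recalculated before step 2. If it is less than half the label, it replaces the label and step 1 is repeated.

The distance of a surviving facet never increases, and it is zero once the facet has been visited. Hence the selected label bounds all current distances from above.

## 4 Methodology

Section 4.1 provides the tool for the upper bounds. Section 4.2 reduces CUR, on a class of MOLPs, to a process in the plane.

### 4.1 Counting iterations

**Lemma 4.1.** *If every facet of $P_t$ has distance at most $\theta$, then every point of $O_t$ lies within $2p^{3/2}\theta$ of $P_t$.*

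*Proof.* The set $K$ contains the ball with radius $r=1/(2p)$ and centre $r\mathbf 1$. We may assume $\theta\le r$. For $z\in O_t$, put $z'=(1-\theta/r)z+\theta\mathbf 1$. The ball of radius $\theta$ around $z'$ lies in $O_t$, so $z'$ satisfies every facet inequality of $P_t$. Finally, $\|z-z'\|\le\sqrt p\,\theta/r$. □

The next proof adapts the packing argument of Dudley [11] and Bronshtein and Ivanov [12]. See [6, 7] for its use with adaptive methods.

**Lemma 4.2.** *Let $0=t_0<t_1<\dots<t_n$ and $t_{i-1}\le s_i<t_i$. Suppose that the facet visited in iteration $t_i$ is already a facet of $P_{s_i}$, with distance $\theta_i>\varepsilon/2$ at that time. Suppose also that all facets of $P_{t_i-1}$ have distance at most $2\theta_i$. Then $n=O(\varepsilon^{-(p-1)/2})$.*

*Proof.* By summing a geometric series, it suffices to show that $O(\theta^{-(p-1)/2})$ indices satisfy $\theta<\theta_i\le2\theta$, for each $\theta\le\sqrt p$. Consider these indices and discard the first.

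Let $w_i\cdot y\le b_i$ be the visited facet, with $\|w_i\|=1$, and let $y_i$ be the point returned. Choose $z_i\in O_{s_i}$ with $w_i\cdot z_i=b_i+\theta_i$. Lemma 4.1, applied at the discarded index, places $z_i$ within $\kappa\theta$ of $K$, where $\kappa=8p^{3/2}$.

If $w_i\cdot y_i>b_i+\theta/2$, say that $i$ has type I and put $x_i=y_i$. Otherwise, say that $i$ has type II and put $x_i=z_i$, so that $w_i\cdot x_i\ge h_K(w_i)+\theta/2$. For all $i,j$ we have
$$w_i\cdot(x_j-x_i)\le\kappa\theta. \tag{1}$$

The distance from $x_i+w_i$ to $K$ lies in $[1,1+\kappa\theta]$. These points are therefore within $\kappa\theta$ of a convex surface of bounded diameter, and are covered by $O(\theta^{-(p-1)/2})$ cubes of diameter $\sqrt\theta$. Within one cube, (1) gives
$$\|x_i-x_j\|^2+\|w_i-w_j\|^2\le(1+4\kappa)\theta.$$
So each cube splits into $O(1)$ groups of a single type in which $\|x_i-x_j\|$ and $\|w_i-w_j\|$ are at most $\sqrt\theta/2$.

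For $j<i$ of type I, we have $w_i\cdot y_j\le b_i$ and $w_j\cdot y_i\le w_j\cdot y_j$. Thus $(w_i-w_j)\cdot(x_i-x_j)>\theta/2$, and a group of type I has one element.

For $j<i$ of type II, we have $x_i\in O_{t_j}$ and hence $w_j\cdot(x_j-x_i)\ge\theta/2$. Let $w$ be the weight of the last index in a group of size $m$. Consecutive indices $j<i$ of the group satisfy $w\cdot(x_j-x_i)\ge\theta/4$. Summing and applying (1) gives $m\le4\kappa+1$. □

### 4.2 A planar model

Take finitely many *rim points* $a\in\mathbb R^2$, consisting of $e^1$, $e^2$ and points of $(0,1)^2$. Put
$$C=\{u\in\mathbb R^2: a\cdot u\le1\text{ for all rim points }a\}.$$
A *layer* is an affine function $\ell$ on $\mathbb R^2$ with positive gradient and $\ell(e^1),\ell(e^2)<0$, together with a *colour* $c\in\{3,\dots,p\}$. We embed $\mathbb R^2$ in the first two coordinates. For $\lambda>0$, the layer stands for the point
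$$y_\ell=\frac{e^c+\lambda\nabla\ell}{1-\lambda\ell(0)}.$$

Let $K$ be the convex hull of $0,e^1,\dots,e^p$, the rim points and finitely many points $y_\ell$. For small $\lambda$, setting a nonzero coordinate of any of these points to zero gives a point of $\operatorname{conv}\{0,e^1,\dots,e^p\}$. Hence $K$ is down-closed, and its anchor points are the $e^i$.

During a run, let $C'\supseteq C$ be the polygon defined by the rim points found so far. Let $H_c$ be the maximum of $0$ and the layers of colour $c$ found so far. The polar of the IPS is
$$\{(u,w_3,\dots,w_p): u\in C',\ w_c\le1-\lambda H_c(u)\text{ for all }c\}.$$
Subdivide $C'$ into the regions on which all $H_c$ are affine, and call the vertices of this subdivision *nodes*. Nodes lie in $[0,1]^2$. Apart from the coordinate facets, which have distance zero, the facets of the IPS are exactly
$$w(u)\cdot y\le1,\qquad w(u)=(u,1-\lambda H_3(u),\dots,1-\lambda H_p(u)),\qquad u\text{ a node}.$$

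The *excess* of a layer of colour $c$ at $u$ is $\ell(u)-H_c(u)$. Call a function
$$\zeta(u)=z_1u_1+z_2u_2+z_3+\dots+z_p-1,\qquad z\in[0,1]^p,$$
*feasible* if $\zeta(u')\le\max\{0,\max_a a\cdot u'-1\}$ at every node $u'$ visited so far. Let $g$ be the maximum of the feasible functions, and put $\nu(u)=\sqrt{\|u\|^2+p-2}$. The function $g$ is convex, nondecreasing in $u$ and $\sqrt2$-Lipschitz. At every node, $1\le\nu\le\sqrt p$.

**Lemma 4.3.** *For sufficiently small $\lambda$, every run of CUR obeys the following rules, as long as some unvisited node has a label above $\varepsilon$ in the sense of rule 3.*

1. *A visit to $u\notin C$ finds a rim point that maximizes $a\cdot u$. A visit to $u\in C$ finds a layer of largest excess if that excess is positive. A layer with negative excess is not found.*
2. *A new layer removes exactly the nodes at which its excess is positive. A node that reappears at the same place is a new facet.*
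3. *A new node receives the label $g(u)/\nu(u)$, and an unvisited node with the largest label is visited next.*

*Proof.* The value $w(u)\cdot y-1$ equals $a\cdot u-1$ for a rim point and $\lambda(\ell(u)-H_c(u))/(1-\lambda\ell(0))$ for a layer. This gives rules 1 and 2.

The distance LP differs by $O(\lambda)$ in its coefficients from the LP that defines $g$. Its inequalities, other than $z\ge0$, have right-hand sides of at least 1. So scaling by $1-O(\lambda)$ maps either feasible region into the other, and the true label tends to $g/\nu$. The possible states form a finite set that does not depend on $\lambda$. Hence one small $\lambda$ preserves all strict comparisons. □

**Lemma 4.4.** *Let $u',u''\in\partial C\cap\mathbb R^2_+$ be distinct, and suppose that no visited node lies in the interior of the cone they span. Then the affine function with $\zeta(u')=\zeta(u'')=0$ and $\zeta(0)=-1$ is feasible.*

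*Proof.* Write $\zeta(u)=z\cdot u-1$. By convexity, $z\cdot u\le1$ on $\partial C$ outside the arc between $u'$ and $u''$. Applied to the two unbounded edges, this gives $z\in[0,1]^2$. Scaling a visited node $u$ onto $\partial C$ gives $z\cdot u\le\max_a a\cdot u$. □

## 5 Instances

### 5.1 Parabola

For SUB we use the convex hull $K$ of $0,e^1,\dots,e^p$ and the curve
$$y(s)=\Big(s,\frac{1-s^2}2,\frac{1-s^2}2,0,\dots,0\Big),\qquad0\le s\le1.$$
It is down-closed by the argument of Section 4.2, and its anchor points are the $e^i$.

### 5.2 Layered polygon

For CUR we use the planar model. The parameters are chosen in the order $N$, $\gamma_0$, the numbers $\sigma_i$, $\eta$, $A$, $\lambda$. Here $\gamma_0,\eta,\lambda$ are sufficiently small and $A$ is sufficiently large, given the earlier choices. *Near* means within $O(\eta)$, with constants that depend only on the choices made before $\eta$.

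**The polygon.** Let $N\ge16$ be a power of two, and put
$$\alpha=\frac\pi{4N},\qquad\beta=\frac1{4N},\qquad\gamma=\frac{\alpha^3}{100p}.$$
Let $\gamma_1=\alpha^2/(10\sqrt p)$. Let $\gamma_j=(2-j/N)\gamma$ for odd $j\ge3$, and $\gamma_j=\gamma_0$ for even $j$. With $d(\varphi)=(\cos\varphi,\sin\varphi)$, define
$$a_j=d(2j\alpha),\qquad q_j=\frac{d((2j-1)\alpha)}{\cos\alpha},\qquad b_j=(1+\gamma_j)\cos^2\!\alpha\;q_j.$$

The rim points are $a_0,\dots,a_N$ and $b_1,\dots,b_N$. Note that $\|b_j\|<1$ and $a_j=(q_j+q_{j+1})/2$. The $a_j$ alone define a polygon with vertices $q_1,\dots,q_N$. Each $b_j$ cuts off $q_j$ and creates a *short edge* $E_j=[v_j^-,v_j^+]$, where
$$v_j^\pm=(1-\mu_j)q_j+\mu_jq_{j\pm1},\qquad \mu_j=\frac{\gamma_j}{2(1+\gamma_j)\sin^2\alpha}\in\Big[\frac{\gamma_j}2,\frac{\gamma_j}{\alpha^2}\Big].$$
Its midpoint is $M_j=q_j/(1+\gamma_j)$. Put $T_j=(1-\beta)M_j+\beta v_j^+$.

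Choose $0<\gamma_0<\gamma/(10\sqrt p)$ such that, for all odd $i<j$ and all affine $\zeta$,
$$\zeta(q_{j\pm1})\le\gamma_0\ \text{ and }\ \zeta(v_j^+)\ge\gamma/2\quad\Longrightarrow\quad\zeta\le-\gamma_0\text{ on }E_i. \tag{2}$$
This is possible because the segment from $v_j^+$ to $v_i^\pm$ crosses $[q_{j-1},q_{j+1}]$ at an interior point that does not depend on $\gamma_0$.

The *sites* are all points $v_j^\pm$, and the points $T_j$ with $j\ge5$ odd. We order the sites on odd edges as
$$v_1^-,\,v_1^+,\,v_3^-,\,v_3^+,\,T_5,\,v_5^-,\,v_5^+,\,T_7,\,v_7^-,\,v_7^+,\,\dots$$

**The first two layers.** Every layer has the form $A^\rho\phi$. Here $\rho$ is a positive integer, its *rank*, and $\phi$ is an affine function that is negative at $0$. The *line* of the layer is $\{\phi=0\}$.

The layers of ranks 1 and 2 have colour 3. The line of the first meets the unbounded edges of $C$ at distance $\eta$ from $v_1^-$ and $v_N^+$, so this layer is positive on every short edge. The line of the second passes through $v_2^+$ and $T_5$.

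**The moves.** The remaining layers come in groups called *moves*, one for each arrow in the sequence of *stations*
$$T_5\to v_5^+\to T_7\to v_7^+\to\dots\to v_{N-1}^+.$$
Let $\pi^-$ and $\pi^+$ be the predecessor and successor of a station $\pi$. The predecessor of $T_5$ is taken to be $v_2^+$. A node $u$ has *position* $\tau$ at $\pi$ if
$$u=\pi+\eta\tau(\pi^--\pi)+O(\eta^2).$$

We define a set $S(\pi)$ of positions for each station, starting with $S(T_5)=\{0\}$. Let $S(\pi)=\{\tau_1<\dots<\tau_m\}$. In each of the intervals $(\tau_1,\tau_2),\dots,(\tau_m,\infty)$, choose two numbers if $\pi=T_j$ and one number if $\pi=v_j^+$. Call them $\sigma_1<\dots<\sigma_n$, and choose them with distinct pairwise differences. Put $r=n/2$ if $\pi=v_j^+$ and $p\ge4$, and $r=1$ otherwise.

In the coordinates $u=\pi^++\xi_1(\pi-\pi^+)+\xi_2(\pi^--\pi)$, the layers $\ell_1,\dots,\ell_n$ of the move are given by
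$$\phi_i=\begin{cases}\eta\sigma_i\xi_1-\xi_2+\eta^2,&i\le r,\\ \eta\sigma_i\xi_1-\xi_2,&i>r.\end{cases} \tag{3}$$
Their ranks strictly decrease with $i$ and exceed all earlier ranks. If $\pi=v_j^+$ and $p\ge4$, the layers with $i>r$ have colour 4. All others have colour 3. Finally, put
$$S(\pi^+)=\{0\}\cup\{1/(\sigma_k-\sigma_i):i\le r<k\}.$$
This set has $1+r(n-r)$ elements. With $m_j=|S(T_j)|$, we obtain $|S(v_j^+)|=2m_j$ and
$$m_5=1,\qquad m_{j+2}=\begin{cases}2m_j,&p=3,\\ m_j^2+1,&p\ge4.\end{cases} \tag{4}$$

As $\eta\to0$, the lines of a move tend to the line through $\pi$ and $\pi^+$. That line has $0$, $e^1$, $e^2$, $\pi^-$ and all sites preceding $\pi$ strictly on one side. Hence (3) defines valid layers, and they are negative near every site that precedes $\pi$.

## 6 Results

### 6.1 SOL and LAZY

**Theorem 6.1.** *SOL and LAZY stop after $O(\varepsilon^{-(p-1)/2})$ iterations, with an IPS within Hausdorff distance $2p^{3/2}\varepsilon$ of $K$. LAZY recalculates the distance of each facet at most $1+\log_2(\sqrt p/\varepsilon)$ times.*

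*Proof.* Apply Lemma 4.2 with $t_i=i$ and $s_i=i-1$, and Lemma 4.1 at termination. Labels are at most $\sqrt p$, and a recalculation that is not followed by a visit more than halves the label. □

### 6.2 SUB

**Theorem 6.2.** *For $p\ge3$ and $\varepsilon<1/(4\sqrt p)$, SUB does not terminate on the parabola instance. For $p=3$ it finds exactly the points $y(1-2^{-k})$, $k\ge1$. The selected label then tends to $1/\sqrt2$, and the Pareto point $y(1/4)$ stays at distance at least $1/24$ from the IPS.*

*Proof.* The polar of the IPS is given by $w_i\le1$ for $i\ge2$ and by $w\cdot y(s)\le1$ for the parameters $s$ found so far, including $s=1$. The latter inequalities have rank at most two. It follows that the non-coordinate facets have the normals
$$w^\pm(s,s')=(s+s',\,1\pm ss',\,1\mp ss',\,1+ss',\dots,1+ss')$$
and offset $1+ss'$, where $s<s'$ are consecutive among $0$ and the found parameters. The two signs coincide if $s=0$. Since
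$$w^\pm(s,s')\cdot y(t)-(1+ss')=(t-s)(s'-t),$$
a visit finds the midpoint parameter and removes both facets of the interval.

After the first iteration, let $s\ge1/2$ be the largest found parameter below 1. By symmetry, suppose it was found with $w^-(2s-1,1)=(2s,2-2s,2s,\dots)$, whose optimal value is $1+s^2$. The other vertices of the facet $w^+(s,1)$ are anchor points, which contribute only box constraints. The point
$$z=(\psi(s),1,0,\dots,0),\qquad\psi(s)=\frac{s^2+2s-1}{2s}\in[1/4,1),$$
is therefore feasible for the distance LP of this facet. Its label is at least
$$\frac{(1+s)\psi(s)}{\|w^+(s,1)\|}\ge\frac1{4\sqrt p}, \tag{5}$$
so the algorithm never stops.

Now let $p=3$. The left side of (5) increases to $1/\sqrt2$. It exceeds $0.17$ at $s=1/2$ and $0.49$ at $s=3/4$. The facet of $(0,1/2)$ has label at most $1/6$, because of the inequality $z_1+z_2+z_3\le5/4$. So the second iteration finds $3/4$.

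Suppose that $1/2,3/4,\dots,1-2^{-k}$ have been found with alternating signs, where $1/2$ counts as either sign. If $z\in[0,1]^3$ satisfies the inequality found with weight $w'$, then
$$w\cdot z\le h_K(w')+\sum_i\max\{w_i-w_i',0\}.$$
For $d\le1/4$, this bounds the numerators of the labels as follows.

| Interval of the facet | Endpoint found with the same sign | Bound |
|---|---|---|
| $(1-d,1)$ | $1-d$ | $d+d^2$ |
| $(1-2d,1-d)$ | $1-d$ | $2d-3d^2$ |
| $(1-2d,1-d)$ | $1-2d$ | $d+4d^2$ |

Each bound is at most $1/2$, and $\|w\|\ge\sqrt2$. Thus every facet except the one in (5) has label below $0.36$, and the pattern continues.

The box alone bounds the selected label by $2/\|w^+(s,1)\|$, which also tends to $1/\sqrt2$. Finally, the facet of $(0,1/2)$ is never visited, and $y(1/4)$ lies at distance $1/24$ beyond it. □

### 6.3 CUR

We analyse the layered polygon by the rules of Lemma 4.3, with $\varepsilon\le\gamma/(2\sqrt p)$.

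**Lemma 6.1.** *Every run first finds all rim points, visiting only nodes outside $C$. It then visits $v_1^-$ or $v_1^+$.*

*Proof.* Call the node $u$ between consecutive found points $a_i$ and $a_k$ *coarse*. A visit to it finds $a_{(i+k)/2}$ if $k-i\ge2$, and $b_k$ otherwise. In both cases only $u$ is removed. Lemma 4.4, applied to $a_i$ and $a_k$, gives $g(u)\ge\|u\|^2-1\ge\alpha^2$. So coarse nodes have labels of at least $\alpha^2/\sqrt p$.

The other nodes are the $v_j^\pm$. For $j\ge2$, their labels are at most
$$\gamma_j+\sqrt2\,\|v_j^\pm-q_j\|\le2\gamma_j/\alpha\le\alpha^2/(25p).$$
For $j=1$, monotonicity gives $g(v_1^-)\le g(q_1)\le\gamma_1$. Since $a_1/\cos2\alpha$ has been visited, it also gives $g(a_1)\le3\sin^2\alpha$, and hence $g(v_1^+)\le4\gamma_1$ by convexity. Lemma 4.4, applied to $M_1$ and $a_0$ or $a_1$, gives $g(v_1^\pm)\ge(1-2\mu_1)\gamma_1$. The labels of $v_1^\pm$ therefore lie in $[\alpha^2/(20p),\,4\gamma_1]$, strictly between those of the other two classes. □

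We call the part of the run that finds the rim points the *start*. Put $G_j=(1-\mu_j)\gamma_j+\mu_j\gamma_0$.

**Lemma 6.2.** *After the start, $g\le2\gamma_0$ on all even short edges. For odd $j\ge3$ we have $g\le G_j$ on $E_j$, and the following hold, where only visits after the start are counted.*

1. *While all visits have been near odd edges $E_i$ with $i<j$, the function $g$ agrees near $E_j$ with a fixed affine function that equals $G_j$ on $E_j$.*
2. *For $j\ge5$, while all visits have been near sites preceding $v_j^-$, we have $g(v_j^-)\ge(1-2\mu_j)\gamma_j$.*
3. *For $j\ge5$, while all visits have been near sites preceding $v_j^+$, we have $g(v_j^+)\ge(1-\beta)^2\gamma_j-O(\eta)$.*
4. *After a visit near $T_j$, we have $g(v_j^+)\le(1-\beta)\gamma_j+O(\eta)$.*

*Proof.* The first two upper bounds follow from $g(q_i)\le\gamma_i$ and convexity. At $v_N^+$ we use monotonicity instead.

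(1) Define $\zeta$ by $\zeta(q_j)=\gamma_j$ and $\zeta(q_{j\pm1})=\gamma_0$. Then $g\le\zeta$ on the triangle $q_{j-1}q_jq_{j+1}$, so it suffices to show that $\zeta$ is feasible. Its gradient is a positive multiple of $q_j$ with norm at most $1/2$, and $\zeta(0)\in[-1,0]$. So $\zeta$ has the required form.

For $i\ne j$ we have $\zeta(q_i)\le\gamma_0\le\gamma_i$. Every other node $u$ visited during the start has $\|u\|-1\ge2\alpha^2$, whence
$$\zeta(u)\le\gamma_j+\tfrac12(\|u\|-1)\le\|u\|-1=\max_a a\cdot u-1.$$
The later visits are covered by implication (2).

(2) Apply Lemma 4.4 to $a_{j-1}$ and $M_j$. The resulting function has value $\gamma_j$ at $q_j$ and $(1-2\mu_j)\gamma_j$ at $v_j^-$.

(3) Let $\zeta(T_j)=\zeta(a_j)=0$ and $\zeta(0)=-1$. The value $x=\zeta(q_j)$ satisfies
$$(1-\beta)\frac{x-\gamma_j}{1+\gamma_j}+\beta(1-2\mu_j)x=0.$$
As $(1-2\mu_j)(1+\gamma_j)\le1$, we get $x\ge(1-\beta)\gamma_j$. Since $2\mu_j<\beta$, it follows that $\zeta(v_j^+)\ge(1-\beta)^2\gamma_j$. Lemma 4.4 applies once $T_j$ is shifted by $O(\eta)$ towards $v_j^+$.

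(4) Let $\zeta$ be feasible with $\zeta(v_j^+)\ge\gamma_0$. Since $\zeta(q_{j+1})\le\gamma_0$, we have $\zeta(v_j^+)\le\zeta(q_j)\le\gamma_j$. With $\zeta(0)\ge-1$, this gives
$$\zeta(M_j)\ge\frac{\zeta(q_j)-\gamma_j}{1+\gamma_j}\ge\zeta(v_j^+)-\gamma_j.$$
Hence $\zeta(v_j^+)-(1-\beta)\gamma_j\le\zeta(T_j)\le O(\eta)$. □

Write $\nu_j=\nu(v_j^\pm)$. For odd $k>j\ge3$ and $u\in E_k$,
$$\frac{G_j}{\nu(T_j)}>\frac{G_j}{\nu_j}>\frac{(1-2\mu_j)\gamma_j}{\nu_j}>\frac{(1-\beta)\gamma_j}{\nu_j}>\frac{(1-\beta)^2\gamma_j}{\nu_j}>\frac{\gamma_k}{\nu(u)}. \tag{6}$$
The first inequality holds because $M_j$ is the point of $E_j$ closest to $0$. The last follows from $\gamma_k\le(1-4\beta)\gamma_j$ and $\nu_j\le(1+2\gamma)\nu(u)$, and is omitted if $j=N-1$. The first five quantities exceed $\gamma/(2\sqrt p)$, and hence both $\varepsilon$ and $2\gamma_0$. None of these margins depends on $\eta$.

**Lemma 6.3.** *After the start, every node is near a site. Suppose that the layers found are exactly those constructed before the move that leaves a station $\pi$. Then every node near $\pi$ has a position in $S(\pi)$, and every position in $S(\pi)$ occurs.*

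*Proof.* If a layer $A^\rho\phi$ equals zero or a layer of lower rank at a node, then $\phi=O(1/A)$ there. So, as $A\to\infty$, every node approaches a vertex of $C$, a point where a line meets $\partial C$, or a crossing of two lines in $C$. Only lines of found layers occur here. We take $A$ so large that the error is below $\eta^2$.

Lines of different moves, and those of the first two layers, cross in $C$ only near sites. Within one move, two lines in the same case of (3) cross at $\pi^++O(\eta^2)$. Lines $i\le r<k$ cross at
$$\xi_1=\frac{\eta}{\sigma_k-\sigma_i},\qquad\xi_2=\frac{\eta^2\sigma_k}{\sigma_k-\sigma_i}. \tag{7}$$
This point is interior to the triangle $\pi^-\pi\pi^+$, and hence to $C$. Each line of the move meets $\partial C$ once at $\pi^++O(\eta^2)$. Its other end is near $\pi$ if $\pi=v_j^+$, and near $v_j^-$ if $\pi=T_j$. This proves everything except that all positions occur.

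At the point (7), no third line is present. A layer with a smaller index than $\ell_i$ or $\ell_k$ in the same case of (3) is negative. So, locally, $\ell_i$ and $\ell_k$ compete only with each other, if their colours agree, and with one function of lower rank per colour. The lines on which $\ell_i$ and $\ell_k$ equal these lower functions tend to their own lines. They therefore cross in a node close to (7).

Position $0$ at $v_j^+$ is the vertex itself. At $T_j$, the layer of highest rank changes along $E_j$ from negative to maximal, which gives a node of position $0$. □

**Lemma 6.4.** *Every run finds all layers before it stops.*

*Proof.* By Lemma 6.1, the first visit after the start finds the layer of rank 1. This layer replaces every node, so all labels from now on obey Lemma 6.2. The nodes $v_3^\pm$ have label $G_3/\nu_3$. By (6), only nodes near $E_1$ can be visited before them, and such visits find nothing. The first visit to $v_3^\pm$ finds the layer of rank 2.

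We proceed by induction over the stations $\pi$. The hypothesis is that the layers found are exactly those constructed before the move that leaves $\pi$, that the earlier moves ran as described below, and that all visits since the start were near sites preceding $\pi$.

Further visits near preceding sites find nothing, because all missing layers are negative there. Each such visit uses up an unvisited node, so they cannot delay the run indefinitely. Call the nodes now present near $\pi$ *old*.

*Step 1: every old node has label $g/\nu$ for the present function $g$.*

For $\pi=T_j$, this is part 1 of Lemma 6.2. Let $\pi=v_j^+$, and let $s$ be the first node visited near $T_j$. The layer found at $s$ removed the node $v_j^+$, so all old nodes were labelled after the visit to $s$.

Just after that visit, let $\zeta$ attain $g(u)$ for a point $u$ near $v_j^+$. Then $\zeta(s)\le0$, and $\zeta(v_j^+)\ge\gamma/2$ by part 3 of Lemma 6.2. We check that $\zeta$ has remained feasible.

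- Near earlier odd edges, $\zeta$ is negative by (2).
- Near $v_j^-$, it is negative because $T_j$ lies between $v_j^-$ and $v_j^+$, and $\zeta(T_j)\le O(\eta)$.
- Later visits near $T_j$ occur only if $j\ge7$, at nodes $s'=s+\eta\tau(v_{j-2}^+-s)+O(\eta^2)$ with $\tau>0$. There $\zeta(s')\le-\eta\tau\gamma_0+O(\eta^2)<0$.

Hence $g(u)$ has not changed.

*Step 2: the labels of old nodes strictly decrease with their position.*

There is nothing to prove at $T_5$. At any other station, a node near $\pi^-$ has been visited, so $g(\pi^-)\le O(\eta)$. Let $u,u'$ have positions $\tau<\tau'$, and put $t=\eta(\tau'-\tau)$. Then $u'=(1-t)u+t\pi^-+O(\eta^2)$. Convexity of $g$ and a first-order expansion of $\nu$ give
$$g(u')\le(1-t)g(u)+O(\eta^2),\qquad\nu(u')\ge(1-t)\nu(u)+\frac t{\sqrt p}-O(\eta^2).$$
As $g(u)\ge\gamma/2$, the node $u'$ has the smaller label.

*Step 3: each position yields a layer.*

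By Lemma 6.2 and (6), every old node has a larger label than all nodes near later sites or even edges. Once a node near $\pi$ has been visited, new nodes near $\pi$ receive labels $O(\eta)$. The old nodes, however, keep their labels.

Apart from visits that find nothing, the run therefore visits an old node of the smallest remaining position $\tau$. At that node,
$$\phi_i=\eta(\sigma_i-\tau)+O(\eta^2).$$
The layers of this move found so far are negative there, and so are those of later moves. By the choice of ranks, the visit finds the first $\ell_i$ with $\sigma_i>\tau$. This layer removes all old nodes of position $\tau$ and none of larger position.

By Lemma 6.3, this happens once for each position in $S(\pi)$. If $\pi=v_j^+$, the move is now complete. If $\pi=T_j$, exactly its layers of odd index have been found.

*Step 4: for $\pi=T_j$, the layers of even index are found near $v_j^-$.*

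Consider the point near $v_j^-$ where the line of $\ell_{2i-1}$ meets $\partial C$. The layers of this move with smaller index are negative there, and those with larger index are positive. So there is a boundary node $u_i$ close to this point at which $\ell_{2i-1}$ ceases to be maximal. At $u_i$ it equals $\ell_{2i+1}$ or, for the last $i$, a function from before this move.

Among the missing layers, $\ell_{2i}$ has positive excess at $u_i$, and all others have negative excess. Hence $u_i$ survives until $\ell_{2i}$ is found, and a visit to $u_i$ finds $\ell_{2i}$.

The node $u_i$ was labelled before any visit near $v_j^-$, so its label is at least $(1-2\mu_j)\gamma_j/\nu_j-O(\eta)$. All nodes near $v_j^+$ were labelled after a visit near $T_j$, so their labels are at most $(1-\beta)\gamma_j/\nu_j+O(\eta)$. By (6), all layers of even index are found before any visit near $v_j^+$, a later site or an even edge. This completes the induction. □

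**Theorem 6.3.** *Fix $p\ge3$. On every instance, CUR stops within $2^{O(1/\varepsilon)}$ iterations if $p=3$, and within $2^{2^{O(\varepsilon^{-(p-1)/2})}}$ iterations if $p\ge4$.*

*For every sufficiently small $\varepsilon$, there is an MOLP on which every run of CUR with a solver that returns extreme points takes $2^{\Omega(\varepsilon^{-1/3})}$ iterations if $p=3$, and $2^{2^{\Omega(\varepsilon^{-1/3})}}$ iterations if $p\ge4$.*

*Proof.* For the upper bounds, put $t_0=0$. Let $t_i$ be the first iteration that visits a facet created in some iteration $s_i>t_{i-1}$. Lemma 4.2 applies, so the sequence has $O(\varepsilon^{-(p-1)/2})$ terms.

The iterations strictly between $t_i$ and $t_{i+1}$, or after the last term $t_i$, visit distinct facets of $P_{t_i}$. This polytope has at most $V_i=t_i+p+1$ vertices. It thus has at most $2V_i-4$ facets if $p=3$, and at most $\binom{V_i}p$ facets in general. Hence $V_{i+1}\le3V_i$ and $V_{i+1}\le V_i^p$, respectively, and the upper bounds follow.

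For the lower bounds, take the largest power of two $N$ with $\varepsilon\le\gamma/(2\sqrt p)$. Then $N=\Theta(\varepsilon^{-1/3})$. An iteration finds at most one layer, so by Lemma 6.4 there are at least $m_{N-1}$ iterations. By (4), this number is $2^{N/2-3}$ if $p=3$, and at least $2^{2^{N/2-4}}$ if $p\ge4$. □

## 7 Discussion

SUB and CUR fail for different reasons. SUB keeps one halfspace per vertex, whereas a vertex on a ridge of the Pareto front needs one for each side. CUR visits many almost parallel facets, although the first visit already settles all of them. Each visit improves the IPS very little, but it creates facets in other directions, where the OPS is still loose. LAZY detects the outdated label before the visit and so breaks this chain.

These results do not contradict the favourable experiments in [1]. The layered polygon has at least as many vertices as our lower bound, and its scales lie far below machine precision. Its IPS is already accurate after the start, so the remaining work goes into meeting the stopping criterion. The parabola has simple data, and there the approximation itself remains poor.

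Two questions remain open. First, we have determined the number of exponentials in the worst case of CUR, but not the power of $1/\varepsilon$ at the top, which lies between $1/3$ and $(p-1)/2$. Second, both constructions use nonsmooth fronts, and we do not know the worst case of SUB or CUR on a fixed smooth front.
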